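# The price of the conjugacy condition: sharp bounds for conjugate gradient algorithms with guaranteed descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the conjugacy condition can be imposed on a convergent conjugate gradient algorithm for nonconvex minimization. The directions must satisfy the sufficient descent condition and, at iteration $k$, the Dai–Liao conjugacy condition within a prescribed relative tolerance $\eta_k\in(0,1]$. Consider functions of $n\ge3$ variables with Lipschitz gradient and bounded level sets, and strong Wolfe line searches with decrease parameter $\rho\le1/6$. We prove that a deterministic two-term algorithm of this kind with $\liminf\|g_k\|=0$, for all such functions and steplengths, exists if and only if $\sum\eta_k=\infty$. For small tolerances and a bounded Dai–Liao parameter, the best worst-case bound on $\min_{k\le N}\|g_k\|^2$ has order $1/(1+\sum_{k<N}\eta_k)$. If the line search returns the first stationary point instead, the order for deterministic algorithms is $1/(1+\sum_{k<N}\eta_k^2)$. A truncation of Andrei's DESCON direction attains both bounds.

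**Keywords:** Conjugate gradient, conjugacy condition, descent condition, Wolfe line search, lower complexity bounds.

**AMS subject classifications:** 65K05, 90C30, 90C60

## 1. Introduction

Consider the minimization of a function $f:R^n\to R$, $n\ge2$, by the iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0, \tag{1.1}$$

where $g_k=\nabla f(x_k)$. Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The steplength is usually required to satisfy the strong Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\rho g_k^Ts_k,\qquad |g_{k+1}^Ts_k|\le-\sigma g_k^Ts_k, \tag{1.2}$$

with $0<\rho<\sigma<1$. We call the line search *exact* if $\alpha_k$ is the smallest positive stationary point of $f(x_k+\alpha d_k)$.

In the DESCON algorithm, Andrei [1] takes $d_{k+1}=-\theta_kg_{k+1}+\beta_ks_k$. He obtains the two coefficients from a descent equation and from the conjugacy condition of Dai and Liao [4]:

$$g_{k+1}^Td_{k+1}=-w\|g_{k+1}\|^2,\qquad y_k^Td_{k+1}=-v\,s_k^Tg_{k+1}, \tag{1.3}$$

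where $w>0$ and $v\ge0$. For general functions he also truncates $\beta_k$, following Gilbert and Nocedal [6], and his code uses restarts. Both devices violate the second equation in (1.3). This raises the question of how much violation is unavoidable.

Let tolerances $\eta_k\in[0,1]$ be given. We say that $d_{k+1}$ is *admissible* if

$$g_{k+1}^Td_{k+1}\le-w\|g_{k+1}\|^2, \tag{1.4}$$

$$|y_k^Td_{k+1}+v\,s_k^Tg_{k+1}|\le\eta_k\big(\|y_k\|\|d_{k+1}\|+v\|s_k\|\|g_{k+1}\|\big). \tag{1.5}$$

Thus $\eta_k=0$ means exact conjugacy, while for $\eta_k=1$ condition (1.5) is void. The direction is *two-term* if $g_{k+1}$, $s_k$ and $d_{k+1}$ lie in a two-dimensional subspace. A *deterministic rule* computes $d_{k+1}$ in any way from the iterates, function values and gradients with indices up to $k+1$.

Failure under exact conjugacy is well documented. Powell [11] made the Polak–Ribière–Polyak method cycle near nonstationary points, and Dai [3] obtained a related example for BFGS with Wolfe steps. Mascarenhas [8] developed a general construction of such cycles using Whitney's extension theorem. Recently Diao [5] gave counterexamples for arbitrary strong Wolfe constants, using the fact that in the plane exact conjugacy and descent determine the search ray.

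In the positive direction, convergence can be enforced by an angle test, as in Shanno [12], or by truncation, as in Hager and Zhang [7]. Chan-Renous-Legoubin and Royer [2] derived complexity bounds from restart tests. If the cosine of the angle between $d_{k+1}$ and $-g_{k+1}$ is kept above $\eta_k$, the Zoutendijk condition [10] gives convergence when $\sum\eta_k^2=\infty$. To our knowledge, neither a necessary condition on the tolerances nor a lower complexity bound in terms of them has been given.

We show that the threshold for two-term directions with strong Wolfe steps is $\sum\eta_k=\infty$, for $n\ge3$ and $\rho\le1/6$. Section 2 introduces a truncated DESCON direction and section 3 proves upper bounds for it. Section 4 gives the matching lower bound. It uses a smooth function with bounded level sets which is fixed before the directions are selected. Section 5 treats all deterministic rules in the plane, all $\rho\le1/2$, and the exact line search. The bounds match when the tolerances are below an absolute constant and $v\le wL$, where $L$ is the Lipschitz constant of the gradient. As in [1], a guarantee under (1.2) must hold for all steplengths satisfying (1.2), so in the lower bounds we choose among them.

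## 2. Conjugate gradient algorithm with guaranteed descent and approximate conjugacy

Suppose that $\eta_k>0$ and $g_{k+1}\ne0$. Both line searches give $y_k^Ts_k>0$. Let $e_k$ be a unit vector orthogonal to $g_{k+1}$ such that $s_k\in span\{g_{k+1},e_k\}$. Define

$$h_k=w\,y_k^Tg_{k+1}-v\,s_k^Tg_{k+1},$$

$$R_k=\frac{w\|g_{k+1}\|}{\eta_k}+\frac{v\max\{0,\ |s_k^Tg_{k+1}|-\eta_k\|s_k\|\|g_{k+1}\|\}}{\eta_k\|y_k\|}.$$

The search direction is

$$d_{k+1}=-wg_{k+1}+\gamma_ke_k, \tag{2.1}$$

where $\gamma_k$ is the point of $[-R_k,R_k]$ nearest to $h_k/y_k^Te_k$. If $y_k^Te_k=0$, we take $\gamma_k=R_k$.

**Proposition 2.1.** *The direction (2.1) is two-term and admissible, with equality in (1.4).*

**Proof.** Only (1.5) needs checking. Its left side is $|\gamma_ky_k^Te_k-h_k|$, which vanishes if $|\gamma_k|<R_k$. Otherwise $\|d_{k+1}\|\ge R_k$, and the left side is at most

$$|h_k|\le w\|y_k\|\|g_{k+1}\|+v|s_k^Tg_{k+1}|\le\eta_k\big(\|y_k\|R_k+v\|s_k\|\|g_{k+1}\|\big).\qquad ■$$

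When no truncation occurs, (2.1) solves the DESCON equations (1.3). Suppose that $f$ is uniformly convex with modulus $m$ and that the line search is exact. Then $|h_k/y_k^Te_k|\le w\|g_{k+1}\|L/m$. Hence for $\eta_k\le m/L$ no truncation occurs, and finite termination on such quadratics is retained.

## 3. Convergence analysis

We use the following assumptions:

(i) $f(x_0)-\inf f\le\Delta$;

(ii) $\|\nabla f(x)-\nabla f(x')\|\le L\|x-x'\|$ *for all* $x,x'\in R^n$.

Put

$$u_k=-g_k^Td_k/\|d_k\|,\qquad \ell_k=\|s_k\|,\qquad M=L+v/w .$$

The Zoutendijk condition bounds $\sum u_k^2$. The next lemma leads to a bound on first powers. Its idea is that a long step reduces $f$ in proportion to $u_k$, whereas a short step is followed by a better direction.

**Lemma 3.1.** *Suppose that (ii) and (1.2) hold, that $d_{k+1}$ is given by (2.1), and that $\|g_{k+1}\|\ge\varepsilon>0$. Let $\bar u_j=\min\{u_j,\varepsilon\}$. Then*

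$$2\bar u_k-\bar u_{k+1}\le\frac{4Mu_k\ell_k}{(1-\sigma)\varepsilon}. \tag{3.1}$$

**Proof.** If $M\ell_k\ge(1-\sigma)\varepsilon/2$, the right side is at least $2u_k$ and (3.1) follows.

Suppose the contrary, and write $g=g_{k+1}$ and $\hat s=s_k/\ell_k$. Then $\|y_k\|\le(1-\sigma)\|g\|/2$. From (1.2),

$$|g^T\hat s|\le\sigma u_k,\qquad (1-\sigma)u_k\le y_k^T\hat s\le M\ell_k. \tag{3.2}$$

The vector $P=\hat s-(g^T\hat s)g/\|g\|^2$ is a multiple of $e_k$, and $\|P\|\le1$. Therefore

$$|y_k^Te_k|\ge y_k^TP\ge(1-\sigma)u_k-\sigma u_k\frac{1-\sigma}{2}\ge\frac{1-\sigma}{2}u_k .$$

Since $|h_k|\le wM\ell_k\|g\|$, another use of (3.2) gives

$$\|d_{k+1}\|\le w\|g\|+\frac{|h_k|}{|y_k^Te_k|}\le\frac{3wM\ell_k\|g\|}{(1-\sigma)u_k}.$$

Hence $u_{k+1}=w\|g\|^2/\|d_{k+1}\|\ge\zeta$, where $\zeta=(1-\sigma)\varepsilon u_k/(3M\ell_k)$. By (3.2) we have $\zeta\le\varepsilon$, so $\bar u_{k+1}\ge\zeta$. Finally,

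$$2\bar u_k-\bar u_{k+1}\le2u_k-\zeta\le\frac{u_k^2}{\zeta}=\frac{3Mu_k\ell_k}{(1-\sigma)\varepsilon}.\qquad ■$$

**Theorem 3.1.** *Suppose that (i) and (ii) hold and that $\eta_k\in(0,1]$. Consider $N\ge1$ iterations of (1.1) and (2.1). With the strong Wolfe line search,*

$$\min_{k\le N}\|g_k\|^2\le\frac{14\,(L+v/w)\,\Delta}{\rho(1-\sigma)\big(1+\sum_{k<N}\eta_k\big)}. \tag{3.3}$$

*With the exact line search,*

$$\min_{k\le N}\|g_k\|^2\le\frac{4L\Delta}{1+\sum_{k<N}\eta_k^2}. \tag{3.4}$$

**Proof.** We may suppose that $\varepsilon=\min_{k\le N}\|g_k\|>0$. If

$$|s_k^Tg_{k+1}|\le\eta_k\|s_k\|\|g_{k+1}\|, \tag{3.5}$$

then $R_k=w\|g_{k+1}\|/\eta_k$, and so $\bar u_{k+1}\ge\eta_k\varepsilon/\sqrt2$.

Consider Wolfe steps first. If (3.5) fails, then (1.2) gives $\bar u_k\ge\eta_k\varepsilon$. In either case,

$$\eta_k\varepsilon\le\bar u_k+\sqrt2\,\bar u_{k+1}. \tag{3.6}$$

Let $V=\sum_{k<N}\bar u_k$. Since $\bar u_0=\varepsilon\ge\bar u_N$, we have $\varepsilon\le V$ and $\sum_{k<N}\bar u_{k+1}\le V$. The first Wolfe condition gives $\sum u_k\ell_k\le\Delta/\rho$. Summing (3.6) and (3.1), we obtain

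$$\varepsilon\Big(1+\sum_{k<N}\eta_k\Big)\le(2+\sqrt2)V,\qquad V\le\frac{4M\Delta}{\rho(1-\sigma)\varepsilon}.$$

This proves (3.3).

For exact steps (3.5) always holds. By (ii), $\ell_k\ge u_k/L$. Since $f$ decreases along the whole step, $f(x_k)-f(x_{k+1})\ge u_k^2/(2L)$. Thus

$$2L\Delta\ge\varepsilon^2\Big(1+\frac12\sum_{k<N-1}\eta_k^2\Big)\ge\frac{\varepsilon^2}{2}\Big(1+\sum_{k<N}\eta_k^2\Big).\qquad ■$$

## 4. Lower bound for two-term directions

We write the points of $R^3$ as $(\xi,t,z)$. As in Powell's planar example [11], the iterates will move back and forth near a segment, along lines whose slopes have a small order $\kappa$. In the classical cycles $\kappa$ decreases geometrically. Here it must stay above an arbitrary summable sequence, and the perturbations allowed by (1.5) must be corrected as they occur. We therefore construct a cycle which does not contract, and show that the line search can steer the iteration near it.

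**The limiting recurrence.** Let $B=2.710289\ldots$ be the positive root of $B^2+15B=48$, and let $a=\sqrt{B-1}$. A *state* is a vector $S=(\xi,b,q,\mu,\nu,z)$. A *model step* from $S$ to a target $(\xi',b')$ produces the state $S'$ given by

$$\tau=\frac{q}{b'(b'-b)},\quad q'=\tau(a^2+b'^2),\quad \mu'=\mu-\tau,\quad \nu'=\nu-\tau b',\quad z'=z+\nu(\xi'-\xi). \tag{4.1}$$

The step is *good* if $|\xi'|<9$, $|b'|<5$, $b'(b'-b)\ne0$, and

$$q(\xi'-\xi)>0,\qquad D\equiv a^2\mu(\xi'-\xi)+b'z'-bz<-\tfrac16\,q(\xi'-\xi). \tag{4.2}$$

These conditions are open. The recurrence and the conditions are invariant under the reflection $JS=(-\xi,b,-q,-\mu,-\nu,z)$. We write $\lambda\cdot S$ for the state whose last four components are multiplied by $\lambda$.

Substitution in (4.1) shows that the following states are joined by four model steps.

| $i$ | $\xi_i$ | $b_i$ | $\tau_i$ | $q_i$ | $32\mu_i$ | $8\nu_i$ | $8z_i$ |
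|---|---|---|---|---|---|---|---|
| 0 | $-8$ | $1$ | | $B$ | $16-B$ | $9B-36$ | $32$ |
| 1 | $-5$ | $-1$ | $B/2$ | $B^2/2$ | $16-17B$ | $13B-36$ | $27B-76$ |
| 2 | $-1$ | $-4$ | $2-5B/8$ | $2B$ | $3B-48$ | $28-7B$ | $79B-220$ |
| 3 | $0$ | $4$ | $B/16$ | $3$ | $B-48$ | $28-9B$ | $72B-192$ |
| 4 | $8$ | $1$ | $-1$ | $-B$ | $B-16$ | $36-9B$ | $32$ |

Denote the first state by $S^*$. The last one is $JS^*$. To three decimals, the four values of $-D$ are $1.516,\ 3.839,\ 3.504,\ 16.935$. Those of $q(\xi'-\xi)/6$ are $1.355,\ 2.449,\ 0.903,\ 4$. Hence all four steps are good.

**Lemma 4.1.** *There exist a closed ball $U$ centered at $S^*$ and a number $\lambda_0\in(0,1)$ with the following property. For $S\in U$ and $\lambda\in[\lambda_0,1/\lambda_0]$, there are four good steps, depending continuously on $(S,\lambda)$, which lead from $S$ to $\lambda\cdot JS^*$.*

**Proof.** We vary $(b_1,b_2,b_3,\xi_1)$ and keep the other target coordinates fixed. By the implicit function theorem, it suffices to show that the Jacobian of $(q_4,\mu_4,\nu_4,z_4)$ with respect to these variables is nonsingular at the tabulated values.

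Only $z_4$ depends on $\xi_1$, and $\partial z_4/\partial\xi_1=\nu_0-\nu_1=-B/2\ne0$. Moreover,

$$q_4=B\tau_4,\qquad \mu_4=\mu_0-\tau_4-\sum_{i=1}^3\tau_i,\qquad \nu_4=\nu_0-\tau_4-\sum_{i=1}^3\tau_ib_i .$$

It remains to consider the map

$$(b_1,b_2,b_3)\mapsto\Big(\log|\tau_4|,\ \sum_{i=1}^3\tau_i,\ \sum_{i=1}^3\tau_ib_i\Big). \tag{4.3}$$

Put $c_1=7/6-2/B$ and $c_2=17/24-B/6$. By (4.1), the gradients of $\log|\tau_1|,\ldots,\log|\tau_4|$ are

$$(3/2,0,0),\qquad(c_1,7/12,0),\qquad(c_1,c_2,-3/8),\qquad(c_1,c_2,-c_2).$$

Thus, with an error below $10^{-4}$ in each entry, the Jacobian of (4.3) is

$$\begin{pmatrix}0.4287&0.2566&-0.2566\\ 2.2366&0.2220&-0.0635\\ -0.9120&-0.2342&-0.0847\end{pmatrix}.$$

Its determinant lies between $0.13$ and $0.14$. ■

**The objective function.** Given $\delta>0$, choose finitely many *stations* $(\hat\xi,\hat b)$ in $[-9,9]\times[-5,5]$, with distinct first coordinates, so that every point of this rectangle is within $\delta$ of a station. Choose $r\in(0,1)$ so that the intervals $|\xi-\hat\xi|\le r$ are disjoint. Let $h\in C^\infty(R^2)$ equal $\xi^2+z^2$ outside a compact set and satisfy, for each station,

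$$h(\xi,z)=\tfrac12(\xi-\hat\xi)^2+\hat bz\qquad\text{for }|\xi-\hat\xi|\le r,\ |z|\le1 .$$

Fix a smooth convex function $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi''=1$ on $[1,\infty)$. For $T\ge1$ define

$$F_T(\xi,t,z)=h(\xi,z)+at+\psi(-T-t). \tag{4.4}$$

This function has bounded level sets. Its Hessian is bounded independently of $T$, and $\inf F_T=-aT+\text{const}$. In the *slab* of a station, defined by $|\xi-\hat\xi|\le r$, $t\ge-T$ and $|z|\le1$, its gradient is $(\xi-\hat\xi,a,\hat b)$.

We say that iteration $k$ *has state $S$ at scale $\kappa$* if $x_k=(\xi,t_k,\kappa z)$ lies in the slab of a station with second coordinate $b$, and

$$d_k\text{ is a multiple of }e=(1,\kappa a\mu,\kappa\nu),\qquad g_k^Te=-\kappa q .$$

**Lemma 4.2.** *For every compact set of good steps there is a constant $C$, independent of $\delta$, $h$, $r$, $T$, $v$ and $w$, with the following property. Let $S\to S'$ be one of these steps. Suppose that iteration $k$ for $F_T$ has a descent direction and has state $S$ at scale $\kappa$, and that*

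$$t_k\ge1-T,\qquad\kappa\le r/C,\qquad\omega\equiv\delta+\kappa+(1+v/w)\eta_k/\kappa\le1/C .$$

*Then the search ray contains a strict local minimizer $x_{k+1}$ of $F_T$ along that ray which satisfies (1.2) for all $\rho\le1/6$, with $\|g_{k+1}\|\ge1$ and $|t_{k+1}-t_k|\le C\kappa$. For every admissible two-term $d_{k+1}$, iteration $k+1$ has a state at scale $\kappa$ within $C\omega$ of $S'$.*

**Proof.** Choose a station $(\hat\xi,\hat b)$ within $\delta$ of the target. Inside its slab, $F_T$ is a strictly convex quadratic along the search line. The minimizer has

$$\xi_{k+1}=\hat\xi-\kappa(a^2\mu+\hat b\nu).$$

For large $C$ this point is interior to the slab, and there

$$g_{k+1}=\big(-\kappa(a^2\mu+\hat b\nu),\ a,\ \hat b\big),\qquad g_{k+1}^Te=0 .$$

We have $s_k=(\xi_{k+1}-\xi)e$. This gives the bound on $t_{k+1}-t_k$, and it gives the formula for $z'$ up to $O(\omega)$.

The first component of $g_k$ equals $-\kappa(q+a^2\mu+b\nu)$. Hence the quadratic term of $h$ is $O(\kappa^2)$ at both iterates, and

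$$F_T(x_{k+1})-F_T(x_k)=\kappa\big(D+O(\omega)\big),\qquad -g_k^Ts_k=\kappa\big(q(\xi'-\xi)+O(\omega)\big).$$

By (4.2) and compactness, $\alpha_k>0$ and (1.2) holds.

Next, $\|y_k\|$ and $\|s_k\|$ are bounded, and

$$y_k^Te=\kappa q,\qquad y_k^Tg_{k+1}=b'(b'-b)+O(\omega). \tag{4.5}$$

The last quantity is bounded away from zero. Write $d_{k+1}/\|d_{k+1}\|=\beta e+\gamma g_{k+1}$, which is an orthogonal decomposition. Condition (1.4) implies $\|g_{k+1}\|\le\|d_{k+1}\|/w$, so (1.5) yields

$$\beta\kappa q+\gamma\,y_k^Tg_{k+1}=O\big((1+v/w)\eta_k\big)=O(\kappa\omega).$$

Therefore $\gamma=O(\kappa)$ and $|\beta|\ge1/2$. It follows that $d_{k+1}$ is a multiple of

$$e-\kappa\hat\tau g_{k+1}=\big(1+O(\kappa^2),\ \kappa a(\mu-\hat\tau),\ \kappa(\nu-\hat\tau\hat b)\big),\qquad \hat\tau=\frac{q}{y_k^Tg_{k+1}}+O(\omega).$$

The scalar product of this vector with $g_{k+1}$ is $-\kappa\hat\tau(a^2+\hat b^2+O(\kappa^2))$. Dividing by its first component gives (4.1) up to $O(\omega)$. ■

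**Choice of scales.** Suppose that the iterations $k\ge1$ are divided into blocks $i=0,1,\ldots$, and let $\hat\eta_i$ be the largest tolerance in block $i$. Given $\kappa_0,K>0$ and $\lambda_0\in(0,1)$ with $K\sup_k\eta_k\le\kappa_0$, put

$$\kappa_j=\max\Big\{\kappa_0\lambda_0^j,\ K\sup_i\lambda_0^{|i-j|}\hat\eta_i\Big\}. \tag{4.6}$$

Then $K\hat\eta_j\le\kappa_j\le\kappa_0$ and $\lambda_0\le\kappa_{j+1}/\kappa_j\le1/\lambda_0$. Bounding the supremum of the $p$-th powers by their sum gives

$$\sum_j\kappa_j^p\le C(\kappa_0,K,\lambda_0)\Big(1+\sum_k\eta_k^p\Big),\qquad p=1,2. \tag{4.7}$$

**Theorem 4.1.** *There are absolute constants $c,\eta_*>0$ with the following property. For all $L,\Delta>0$ and $H\ge1$, there exist $f\in C^\infty(R^3)$ with bounded level sets and a point $x_0$, satisfying (i) and (ii), for which the following holds. Suppose that*

$$\rho\le1/6,\qquad v\le wL,\qquad \eta_k\le\eta_*,\qquad 1+\sum_k\eta_k\le H .$$

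*Then, however the admissible two-term directions are selected, the line search can return at each iteration a strict local minimizer along the search ray, satisfying (1.2), in such a way that*

$$\|g_k\|^2\ge cL\Delta/H\qquad\text{for all }k\ge0. \tag{4.8}$$

**Proof.** *Normalization.* It suffices to find absolute constants $L_0,C_0,\varepsilon_0>0$ and a function $F$, depending only on $H$, such that $\nabla F$ is $L_0$-Lipschitz, $F(x_0)-\inf F\le C_0H$, and $\|g_k\|\ge\varepsilon_0$ can be maintained whenever $v\le wL_0$. Indeed, put

$$f(x)=\frac{L}{L_0}R^2F(x/R),\qquad R^2=\frac{L_0\Delta}{LC_0H}. \tag{4.9}$$

Scale the directions like the gradients. Then admissibility for $f$ with parameter $v$ is admissibility for $F$ with parameter $vL_0/L$, and (4.8) follows.

*The first step.* For $\kappa_0\in(0,1]$, to be fixed below, let

$$e=\big(1,\ \kappa_0a(\mu_0+1),\ \kappa_0(\nu_0+1)\big),\qquad x_0=(-8,0,4\kappa_0)-4e,$$

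with $\mu_0,\nu_0$ taken from the table. Obtain $F$ by adding to $F_T$ an affine function multiplied by a fixed smooth cutoff supported in the unit ball about $x_0$, so that

$$F(x_0)=1,\qquad g_0=-\kappa_0Be/\|e\|^2 .$$

This ball meets no slab. The Hessian of $F$ has a bound $L_0$ which depends on $h$, but not on $\kappa_0$ or $T$.

Let $x_1$ be the minimizer along the ray in the slab of a station within $\delta$ of $(-8,1)$. Both $F(x_1)$ and $g_0^Ts_0$ are $O(\kappa_0)$, so (1.2) holds for small $\kappa_0$. Since $\|g_0\|=O(\kappa_0)$, the proof of Lemma 4.2 applies with (4.5) replaced by

$$y_0^Te=\kappa_0B,\qquad y_0^Tg_1=B+O(\omega).$$

It gives $\hat\tau=1+O(\omega)$. Hence iteration 1 has state $S^*+O(\omega)$ at scale $\kappa_0$.

*The subsequent steps.* Let block $j$ consist of the iterations $4j+1,\ldots,4j+4$. Use the scales (4.6), with $\lambda_0$ from Lemma 4.1 and $K=(1+L_0)/\delta$. If $\kappa_0\le\delta$ and $\eta_*\le\kappa_0/K$, then $\omega\le3\delta$ at every step.

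We claim that the state of iteration $4j+1$ at scale $\kappa_j$ can be kept in $J^jU$. Suppose that this holds for some $j$. Lemma 4.1, reflected if $j$ is odd, provides four model steps ending at $(\kappa_{j+1}/\kappa_j)\cdot J^{j+1}S^*$. Apply Lemma 4.2 successively with their four targets.

The steps supplied by Lemma 4.1 and their reflections form a compact set. It has a compact neighborhood consisting of good steps, on which (4.1) is Lipschitz continuous. Consequently, for small $\delta$, the four applications are valid, and the final state differs from the planned one by at most $C_1\delta$, with $C_1$ absolute. At scale $\kappa_{j+1}$ this state is within $C_1\delta/\lambda_0$ of $J^{j+1}S^*$. For small $\delta$ it lies in $J^{j+1}U$, as claimed.

*The constants.* First fix $\delta$, then the stations, $r$, $h$ and $L_0$. Next fix a sufficiently small $\kappa_0\le\min\{\delta,r/C\}$, and then $\eta_*\le\min\{\kappa_0/K,1/8\}$. All these choices are absolute.

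By (4.7), $|t_k|\le C_2H$ throughout the induction, with $C_2$ absolute. Taking $T=C_2H+1$ ensures the remaining hypothesis $t_k\ge1-T$ of Lemma 4.2, and gives $F(x_0)-\inf F\le C_0H$. Finally, $\|g_0\|$ is an absolute positive constant, and $\|g_k\|\ge1$ for $k\ge1$. ■

For a run of $N$ iterations, replace $\eta_k$ by zero for $k\ge N$ and take $H=1+\sum_{k<N}\eta_k$. Then (4.8) matches (3.3) up to a factor depending only on $\rho$ and $\sigma$. For the question of convergence alone, the restrictions $\eta_k\le\eta_*$ and $v\le wL$ can be removed.

**Theorem 4.2.** *Let $n\ge3$, $0<\rho\le1/6$, $\rho<\sigma<1$, $w>0$, $v\ge0$ and $\eta_k\in(0,1]$. The following statements are equivalent.*

(a) *Some deterministic rule generates admissible two-term directions and either terminates at a stationary point or gives $\liminf\|g_k\|=0$, for every $f$ with Lipschitz gradient and bounded level sets, every $x_0$, and all steps satisfying (1.2).*

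(b) $\sum_k\eta_k=\infty$.

**Proof.** By Theorem 3.1, (b) implies (a). Suppose that $\sum\eta_k<\infty$, and fix a rule. It suffices to work in $R^3$. Indeed, if the squares of the other variables are added to $f$, the two-term directions below stay in $R^3$.

We prescribe finitely many initial data. At each step take a new point $x_{k+1}$ on the search ray, a nonzero gradient $g_{k+1}\perp d_k$, and the value $f(x_{k+1})=f(x_k)+g_k^Ts_k/2$. Continue to an index $k$ from which all tolerances are at most $\eta_*$.

If $g_k$ is parallel to $d_k$, put $m=k$. Otherwise make one more such step, taking for $g_{k+1}$ the component of $g_k$ orthogonal to $d_k$, and put $m=k+1$. Then $y_k$ is a nonzero multiple of $d_k$, and we choose this step so short that $v\|s_k\|\le w\|y_k\|$. By (1.4) and (1.5), the sine of the acute angle between $d_m$ and $-g_m$ is at most $2\eta_*\le1/4$.

The first step in the proof of Theorem 4.1 remains valid if a vector orthogonal to $e$, of norm at most $\kappa_0$, is added to $g_0$ while the search ray is kept. Take the function $F$ of that proof, with $H=1+\sum\eta_k$, and set

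$$f(x)=\text{const}+c'R\,F\big(x^0+Q(x-x_m)/R\big),$$

where $x^0$ denotes the starting point for $F$. Choose the orthogonal matrix $Q$ to map $d_m$ to a positive multiple of $e$. Choose the constant and $c'>0$ to match the prescribed value and the derivative along $d_m$ at $x_m$. The bound on the angle shows that $g_m$ is an allowed perturbation of the starting gradient.

The parameter $v$ becomes $vR/c'$ for $F$, and this is at most $wL_0$ for small $R$. Thus the construction continues from $x_m$ with gradients bounded away from zero. The later iterates stay within $O(HR)$ of $x_m$, and at distance at least $R$ from it. For small $R$ they therefore avoid small disjoint balls about $x_0,\ldots,x_m$. Modify $f$ smoothly in these balls to match the prescribed values and gradients. The resulting function has a bounded Hessian and bounded level sets, and (a) fails for it. ■

Theorem 4.1 with $\eta_k=0$ applies to the DESCON direction without restart or truncation. In our example $s_k^Tg_{k+1}=0$. Hence $\theta_k=w$, the modified Wolfe condition of [1] holds, and the acceleration factor of [1] equals one. The boundedness hypotheses of [1, Theorem 3.2] are also satisfied, so that theorem cannot hold as stated. The DESCON code is not covered, since its restarts violate (1.5).

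## 5. Lower bounds for general directions and for the exact line search

We now construct the function in response to the directions, by the resisting oracle technique [9]. The planar geometry is a perturbed form of the one used in [5]. As in [8], the function is completed by Whitney's theorem, which we use in the following form [13, Chapter VI, Theorem 4].

**Extension theorem.** *Let $\Gamma\subset R^2$ be closed. Suppose that $\varphi:\Gamma\to R$ and $G:\Gamma\to R^2$ are bounded by $C$ and satisfy*

$$\|G(x')-G(x)\|\le C\|x'-x\|,\qquad|\varphi(x')-\varphi(x)-G(x)^T(x'-x)|\le C\|x'-x\|^2. \tag{5.1}$$

*Then $\varphi$ has a $C^1$ extension to $R^2$ whose gradient equals $G$ on $\Gamma$. The extension and the Lipschitz constant of its gradient are bounded by an absolute multiple of $C$.*

**Theorem 5.1.** *There are absolute constants $c,\eta_*>0$ with the following property. Let $L,\Delta>0$, $v\le wL$, $\eta_k\le\eta_*$, $p\in\{1,2\}$ and $1\le N\le\infty$, and suppose that $H=1+\sum_{k<N}\eta_k^p$ is finite. For every deterministic rule generating admissible directions in $R^2$, there is a function satisfying (i) and (ii) on which the exact line search gives*

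$$\|g_k\|^2\ge cL\Delta/H\qquad\text{for all }k\le N .$$

*If $p=1$, the steps also satisfy (1.2) for all $\rho\le1/2$. If $N$ is finite, the function can be taken with bounded level sets.*

**Proof.** By (4.9), we may work with an absolute Lipschitz constant $L_0$ and with $v\le wL_0$. Replace $\eta_k$ by zero for $k\ge N$. Let block $j$ consist of the iterations $2j+1$ and $2j+2$. Use (4.6) with $\kappa_0=1/50$, $\lambda_0=1/2$ and a large absolute $K$, and put $\kappa_{-1}=\kappa_0$. Iteration 0 has scale $\kappa_0$.

*One step.* All steps have length one. Let $n_k$ be $s_k$ rotated by $\pi/2$, and let $\delta_{k+1}$ be the signed angle from $d_k$ to $d_{k+1}$. Write $g_k=-q_ks_k+c_kn_k$, where $q_k>0$. To *aim at* an angle $\gamma$ means to prescribe

$$g_{k+1}=a_{k+1}n_k,\qquad a_{k+1}=c_k-q_k\cot\gamma .$$

For $k\ge1$ we have $q_k=-a_k\sin\delta_k$ and $c_k=a_k\cos\delta_k$, so that

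$$a_{k+1}=a_k\sin(\delta_k+\gamma)/\sin\gamma. \tag{5.2}$$

Since $y_k=q_k(s_k-n_k\cot\gamma)$, we have $\|y_k\|=q_k/|\sin\gamma|$. Admissibility then implies

$$|\sin(\delta_{k+1}-\gamma)|\le\eta_k(1+L_0/\|y_k\|),\qquad a_{k+1}\sin\delta_{k+1}<0 .$$

In every step below, $\|y_k\|$ exceeds an absolute positive constant, $a_{k+1}\gamma<0$, and $\kappa_j/10<|\gamma|<\pi/2$. For large $K$ it follows that

$$|\delta_{k+1}-\gamma|\le\kappa_j/10. \tag{5.3}$$

*The sequence of angles.* Put $\chi_j=(-1)^j$. For $k=2j+1$ we maintain

$$a_k=-\chi_j,\qquad\kappa_{j-1}/3\le\chi_j\delta_k\le31\kappa_{j-1}. \tag{5.4}$$

To start, take $g_0=(-\tan\kappa_0,0)$ and aim at $\kappa_0$. This gives (5.4) for $j=0$.

Let $\vartheta_j$ be the polar angle of $d_{2j+1}$. Call block $j$ *corrective* if $\chi_j\vartheta_j<0$. Put $\gamma_1=30\kappa_j$ in a corrective block, and $\gamma_1=\kappa_j$ otherwise.

At iteration $k=2j+1$ aim at $\chi_j\gamma_1$. Since $|\delta_k|+\gamma_1\le61\kappa_0<\pi/2$, formula (5.2) gives

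$$a_{k+1}=-\chi_jA,\qquad1\le A\le1+|\delta_k|/\gamma_1\le63 .$$

In a corrective block $A\le4$. Also, $\|y_k\|=\sin|\delta_k|/\sin\gamma_1$ is bounded below, because $|\delta_k|\ge\kappa_j/6$.

Let $\delta=|\delta_{k+1}|$, and let $\gamma_2\in[\delta/2,\delta)$ solve $\sin\gamma_2=A\sin(\delta-\gamma_2)$. At iteration $k+1$ aim at $-\chi_j\gamma_2$. Then $a_{k+2}=\chi_j$ and $\|y_{k+1}\|\ge1$. By (5.3), $-\chi_j\delta_{k+2}$ lies between $0.35\kappa_j$ and $30.2\kappa_j$. This proves (5.4) for $j+1$.

*The path is a graph.* The quantity $\chi_j(\vartheta_{j+1}-\vartheta_j)$ differs from $\delta-\gamma_2$ by at most $\kappa_j/10$. In a noncorrective block its modulus is at most $\kappa_j$. In a corrective block we have $\delta/12\le\frac14\sin(\delta/2)\le\delta-\gamma_2\le\delta/2$, and hence

$$\kappa_{j-1}\le2\kappa_j\le\chi_j(\vartheta_{j+1}-\vartheta_j)\le16\kappa_0 .$$

By induction, either $|\vartheta_j|\le16\kappa_0$, or block $j$ is corrective and $|\vartheta_j|\le16\kappa_0+\kappa_{j-1}$. All polar angles of the steps are therefore at most $48\kappa_0<1$ in modulus. Thus the polygonal path $\Gamma$ through the iterates is a graph over the first axis, and each of its arcs is at most twice as long as its chord.

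*The function.* For $0\le t\le1$ define

$$G(x_k+ts_k)=-\pi_k(t)s_k+\big((1-t)c_k+ta_{k+1}\big)n_k,$$

where, with $\kappa_j$ the scale of iteration $k$,

$$\pi_k(t)=q_k(1-t)\ \text{ if }p=1,\qquad\pi_k(t)=q_k\max\{1-t/\kappa_j,\ \kappa_j(1-t)\}\ \text{ if }p=2 .$$

This field takes the value $g_k$ at $x_k$. Since $q_k=O(\kappa_j)$, it is bounded and Lipschitz continuous in arc length, with constants independent of $K$.

Define $\varphi$ on $\Gamma$ as the line integral of $G$ from $x_0$. Each value $\varphi(x_{k+1})$ is known before the rule selects $d_{k+1}$. Integration along arcs gives (5.1). Step $k$ reduces $\varphi$ by $\int_0^1\pi_k=O(\kappa_j^p)$, so (4.7) gives $-C_0H\le\varphi\le0$.

Regard $\varphi$ as a Lipschitz function of the first coordinate, extended by constants beyond the ends of $\Gamma$. Let $\tilde\varphi$ be its convolution with a fixed smooth, compactly supported probability density. Then $\varphi-\tilde\varphi$, $\tilde\varphi'$ and $\tilde\varphi''$ are bounded independently of $K$ and $H$. Apply the extension theorem to $(\varphi-\tilde\varphi,\ G-\nabla\tilde\varphi)$, and add $\tilde\varphi$ back.

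We obtain a function $F$ with $F(x_0)-\inf F=O(H)$. The Lipschitz constant $L_0$ of its gradient is absolute and does not depend on $K$. We may therefore fix $K$ as required for (5.3), and then take $\eta_*\le\kappa_0/K$.

Since $\pi_k>0$ on $[0,1)$ and $\pi_k(1)=0$, the steps are exact. Moreover, $\|g_k\|\ge\tan\kappa_0$ for all $k$. For $p=1$ we have $F(x_{k+1})-F(x_k)=g_k^Ts_k/2$, which gives (1.2). For finite $N$, add the squared distance to a ball containing $\Gamma$. This makes the level sets bounded and adds at most 2 to the Lipschitz constant, which we include in $L_0$. ■

Theorem 5.1 extends to every $n\ge2$ for rules whose directions lie in the span of the computed gradients, by adding a quadratic in the remaining variables. Within that class, neither a third term nor a longer memory improves the bounds.

## 6. Conclusions

For algorithms that combine descent with approximate conjugacy, the worst-case progress on nonconvex functions is determined by the total permitted violation of conjugacy. Take a constant tolerance $0<\eta\le\eta_*$, with $v\le wL$ and fixed Wolfe parameters, $\rho\le1/2$. As $\varepsilon\to0$, the optimal number of iterations for a deterministic two-term algorithm to reach $\|g_k\|\le\varepsilon$ is

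$$\Theta\Big(\frac{L\Delta}{\eta\,\varepsilon^2}\Big)\ \text{ with strong Wolfe steps},\qquad\Theta\Big(\frac{L\Delta}{\eta^2\varepsilon^2}\Big)\ \text{ with exact steps}.$$

The truncated DESCON direction (2.1) attains both orders. Under the assumptions of Theorem 4.2, the tolerances $1/(k+1)$ permit global convergence, whereas $1/(k+1)^{\beta}$ with $\beta>1$ do not.

We have not estimated $\eta_*$. We also leave open whether Theorem 4.2 holds for $\rho>1/6$, and which tolerances are necessary for convergence with exact steps on bounded level sets.
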